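# A short proof of the Gaussian approximation of the empirical process under random entropy conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a uniformly bounded, pointwise measurable class of functions, and let $0<\alpha<1/2$. Suppose that, for every $\lambda>1$, its empirical $L_1$ entropy at a radius of order $n^{\alpha-1}$ is $O(n^\alpha)$ with probability at least $1-n^{-\lambda}$. Settati (2009) proved that the empirical process can then be coupled with a Brownian bridge at a logarithmic rate. We give a short proof of this theorem, with the same exponents. One double-sample argument replaces the random entropy inequalities of the original proof, and a Lindeberg argument with a growing test set replaces Zaitsev's coupling theorem. The same proof improves Settati's rates under logarithmic entropy, one of which first needs a correction.

*MSC:* primary 60F15; secondary 60F05, 62G30

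*Keywords:* Empirical processes; Gaussian coupling; Random entropy; Lindeberg's method

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with law $P$ on a measurable space $(\mathcal X,\mathcal A)$, and let $P_n$ be the empirical measure of the first $n$. For a uniformly bounded class $\mathcal F$ of measurable functions, the empirical process is
$$\alpha_n(f)=\sqrt n\,(P_nf-Pf),\qquad f\in\mathcal F .$$
Its Gaussian counterpart is the $P$-Brownian bridge $B$, the centered Gaussian process with covariance $P(fg)-Pf\,Pg$. We take $B$ with bounded paths that are uniformly continuous for $d(f,g)=(P(f-g)^2)^{1/2}$.

We say that $\mathcal F$ *admits the rate* $v_n$ if, for every $\lambda>0$, there is a $\sigma>0$ with the following property. For each $n\ge2$, the sample $X_1,\dots,X_n$ and a version $B_n$ of $B$ can be defined on one probability space so that
$$\mathbb P\Big(\sup_{f\in\mathcal F}|\alpha_n(f)-B_n(f)|\ge\sigma v_n\Big)\le n^{-\lambda}.\tag{1}$$
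For $n=1$ there would be nothing to prove.

For intervals on the line, Komlós, Major and Tusnády [11] obtained the rate $n^{-1/2}\log n$. Koltchinskii [10] and Rio [16] extended their construction to classes with a good Haar expansion or with bounded variation. Without such structure, one follows Dudley and Philipp [7]: couple the two processes on a finite net, and bound their oscillations around it. Berthet and Mason [1] proved (1) in this way under uniform or bracketing entropy conditions. Settati [18, Theorem 3.1] then reached a logarithmic rate under a condition on the random entropy alone.

The proof in [18] is the only one we know. It imports Koltchinskii's capacity lemma [10], a random entropy inequality of Koltchinskii and of Giné and Zinn [8], Zaitsev's theorem on the Lévy–Prokhorov distance [22], and Borell's and Dudley's Gaussian inequalities. It then adds a chaining argument for each entropy regime. We keep the reduction to a net, but replace these tools by two short arguments and one union bound.

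The first argument freezes a second, independent sample and takes a net for it. That net is non-random, and it works both for $P$ and, with high probability, for $P_n$ (Lemma 2.1). This one fact does the work of both random entropy results. Exchanging two samples goes back to Vapnik and Chervonenkis [20], and the unequal weights we put on them are familiar from relative deviation and offset bounds [9,13].

The second argument concerns the coupling. Yurinskii's method [21] combines Lindeberg replacement with Strassen's theorem; see [4] for recent developments. For a Gaussian target it leaves an exceptional probability that is a fixed power of $n$, which does not directly give (1). We instead enlarge the test set slightly at each replacement. The mass gained by enlarging it pays for the Taylor error (Lemma 4.2).

Several ingredients of this second argument are known. Zhai [23] smooths by the summands already replaced, and obtains a harmonic sum of errors. Comparing two laws through a vector field whose divergence is their difference is the method of Moser [14] and Peyre [15]. On the real line, Laha and Austern [12] move a threshold along with an interpolation. Related Wasserstein bounds treat second moments [17,23] or identity covariance [2], whereas we need high moments and a possibly singular covariance.

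Section 2 gives the assumptions and constructs the net, and Section 3 states the results. Section 4 proves a general bound, from which Section 5 deduces them.

## 2. Preliminaries

### 2.1. Empirical entropy

An $\varepsilon$-net is a subset of $\mathcal F$ within distance at most $\varepsilon$ of every element of $\mathcal F$. Let $H(\varepsilon)$ be the logarithm of the least size of an $\varepsilon$-net for $d$. Let $H_{n,1}(\varepsilon)$ be the same quantity for the random distance $P_n|f-g|$.

We use three classical results.

* **Bernstein's inequality** [3, Theorem 2.10]. If $|h|\le1$, $Ph^2\le s^2$ and $x>0$, then
$$\mathbb P\big(|\alpha_n(h)|>s\sqrt{2x}+x/\sqrt n\big)\le2e^{-x}.\tag{2}$$
A centered Gaussian variable with variance at most $s^2$ satisfies the same bound without the term $x/\sqrt n$.

* **Strassen's theorem** [19], [6, Theorem 11.6.2]. For $A\subset\mathbb R^N$, put $A^\delta=\{x:\operatorname{dist}(x,A)\le\delta\}$. If two laws satisfy $\mu(A)\le\nu(A^\delta)+\eta$ for all closed $A$, they have a coupling $(U,V)$ with $\mathbb P(|U-V|>\delta)\le\eta$.

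* **Dudley's criterion** [5]. If $\int_0^1\sqrt{H(\varepsilon)}\,d\varepsilon<\infty$, then $B$ has a version with bounded, uniformly continuous paths. This serves only to define $B$.

### 2.2. Basic assumptions

We keep the labels of [18].

**(F.1)** There is an $M>0$ such that $|f|\le M$ for all $f\in\mathcal F$.

**(F.2)** There is a countable $\mathcal F_\infty\subset\mathcal F$ such that every $f\in\mathcal F$ is the pointwise limit of a sequence in $\mathcal F_\infty$.

**(F.3)** For every $\lambda>1$ there is a $\sigma_0>0$ such that, for all $n\ge2$,
$$\mathbb P\big(H_{n,1}(\sigma_0\varphi_n/n)\ge\sigma_0\varphi_n\big)\le n^{-\lambda}.$$

**(F.4)** $H(\varepsilon)=O(\varepsilon^{-\alpha/(1-\alpha)})$ as $\varepsilon\to0$.

**(F.6)** For some $\rho,v,\theta>0$ and all small $\varepsilon$, $H(\varepsilon)\le v\log^\rho(\theta/\varepsilon)$.

Throughout, either $\varphi_n=n^\alpha$ with $0<\alpha<1/2$, or $\varphi_n=\log^\rho n$ with $\rho\ge1$. In the notation of [18] we have taken $\beta_n=n$, as both theorems in Section 3 of that paper do. Note that (F.3) remains true when $\sigma_0$ is increased.

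In the proofs we assume that **$\mathcal F$ is countable and $M=1/2$**. This loses nothing. By (F.1), (F.2) and the continuity of $B$, the supremum in (1) may be taken over $\mathcal F_\infty$, and a bridge on $\mathcal F_\infty$ extends uniquely to $\mathcal F$. Passing to $\mathcal F_\infty$ and dividing by $2M$ changes the radii of nets by bounded factors. It therefore affects $\sigma_0$, $\theta$ and implied constants, but not $v$ or any exponent. All the events below are then measurable.

The letter $C$ denotes constants that may depend on $\mathcal F$, $P$ and $\lambda$, but not on $n$ or on the radius of a net.

### 2.3. From random entropy to metric entropy

Assume (F.3) and fix $\lambda>1$. Increase $\sigma_0$ so that
$$u=u_n:=\sigma_0\varphi_{2n}\ge\lambda\log(2n)\qquad\text{for all }n\ge2.$$
We also have $u\le C\varphi_n$.

**Lemma 2.1.** *For each $n\ge2$ there are a non-random set $T\subset\mathcal F$ with $|T|\le e^u$ and a non-random map $\pi:\mathcal F\to T$ such that*
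$$\mathbb P\Big(\sup_fP_n|f-\pi f|>\frac{15u}n\Big)\le n^{-\lambda},\qquad \sup_fP|f-\pi f|\le\frac{16u}n.\tag{3}$$

**Proof.** Let $X_1',\dots,X_n'$ be an independent copy of the sample. Put $Qh=\sum_ih(X_i)$ and $Q'h=\sum_ih(X_i')$, and define two events.

* $E_1$: the class $\mathcal F$ has a $u$-net of size at most $e^u$ for the distance $(Q+Q')|f-g|$.
* $E_2$: $(Q-3Q')|f-g|\le12u$ for all $f,g\in\mathcal F$.

By (F.3) for $2n$ observations, $\mathbb P(E_1^c)\le(2n)^{-\lambda}$.

Exchange each pair $X_i,X_i'$ with probability $1/2$, independently. This preserves the joint law, the event $E_1$ and the net. For $a,b\in[0,1]$,
$$\tfrac12\big(e^{(a-3b)/2}+e^{(b-3a)/2}\big)=e^{-(a+b)/2}\cosh(a-b)\le e^{-(a+b)/2+(a-b)^2/2}\le1 .$$
Condition on the two original samples. For a fixed $h$ with values in $[0,1]$, Markov's inequality then shows that the exchanges produce $(Q-3Q')h>6u$ with probability at most $e^{-3u}$.

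On $E_1$, apply this to the at most $e^{2u}$ functions $h=|f-g|$ with $f,g$ in the net. Replacing arbitrary $f,g$ by their neighbors in the net changes $(Q-3Q')|f-g|$ by at most $6u$. Hence $\mathbb P(E_1\setminus E_2)\le e^{-u}\le(2n)^{-\lambda}$, and $\mathbb P(E_1\cap E_2)\ge1-n^{-\lambda}$.

By Fubini's theorem we can freeze the second sample at a value for which $E_1\cap E_2$ still has probability at least $1-n^{-\lambda}$. Now $Q'$ is non-random. Since $E_1$ occurs for some value of the first sample, there are $T$ and $\pi$ with $|T|\le e^u$ and $Q'|f-\pi f|\le u$ for all $f$. Fix them.

On $E_2$ we have $Q|f-\pi f|\le15u$ for all $f$, which is the first claim. Taking expectations gives $P|f-\pi f|\le15u/n+n^{-\lambda}\le16u/n$. □

Since $d(f,g)^2\le P|f-g|$, the set $T$ is a $4\sqrt{u/n}$-net for $d$. Varying $n$ gives the entropy bounds that we need.

**Assertion 2.2.** (i) *If (F.3) holds with $\varphi_n=n^\alpha$, then $H(\varepsilon)=O(\varepsilon^{-2\alpha/(1-\alpha)})$. If also $d(f,g)^{\gamma_0}\le K\,P|f-g|$ on $\mathcal F$ for some $\gamma_0\in(1,2)$ and $K>0$, then $H(\varepsilon)=O(\varepsilon^{-\gamma_0\alpha/(1-\alpha)})$.*

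(ii) *If (F.3) holds with $\varphi_n=\log^\rho n$, then (F.6) holds with this $\rho$ and some $v$.*

**Proof.** By (3), $H\big((16Ku_n/n)^{1/\gamma_0}\big)\le u_n$, where $\gamma_0=2$ and $K=1$ are always allowed. For (i), take $n=\lceil C\varepsilon^{-\gamma_0/(1-\alpha)}\rceil$ with $C$ large. For (ii), take $n=\lceil\varepsilon^{-3}\rceil$. □

In particular, Dudley's criterion is satisfied.

## 3. Main results

We begin with polynomial entropy. The following theorem contains both assertions of Theorem 3.1 of [18].

**Theorem 3.1.** *Assume (F.1), (F.2) and (F.3) with $\varphi_n=n^\alpha$, where $0<\alpha<1/2$. Then $\mathcal F$ admits the rate $(\log n)^{-\gamma}$ with*
$$\gamma=\frac{1-2\alpha}{2\alpha}.$$
*If in addition $H(\varepsilon)=O(\varepsilon^{-r})$ for some $0<r<2$, one may take $\gamma=1/r-1/2$. In particular, under (F.4) one may take*
$$\gamma=\frac{2-3\alpha}{2\alpha}.$$

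Together with Assertion 2.2(i), this gives Corollary 3.3 of [18].

**Corollary 3.2.** *Assume (F.1), (F.2) and (F.3) with $\varphi_n=n^\alpha$, where $0<\alpha<1/2$. If $d(f,g)^{\gamma_0}\le K\,P|f-g|$ on $\mathcal F$ for some $\gamma_0\in(1,2)$ and $K>0$, then $\mathcal F$ admits the rate $(\log n)^{-\gamma}$ with $\gamma=\frac{1-\alpha}{\gamma_0\alpha}-\frac12$.*

We turn to logarithmic entropy. In cases (i) and (iii) below, (F.6) holds automatically for some $v$, by Assertion 2.2(ii).

**Theorem 3.3.** *Assume (F.1), (F.2), and (F.6) with constants $\rho$ and $v$.*

(i) *If $\rho=1$ and (F.3) holds with $\varphi_n=\log n$, then $\mathcal F$ admits the rate*
$$\big(n^{-1}\log^3n\big)^{1/(2+3v)}\sqrt{\log n}.$$

(ii) *If $\rho<1$ and (F.3) holds with $\varphi_n=\log n$, then $\mathcal F$ admits the rate*
$$n^{-1/2}\exp\Big(\frac{3v}{2^{\rho+1}}\log^\rho n\Big)\log^2n .$$

(iii) *If $\rho>1$ and (F.3) holds with $\varphi_n=\log^\rho n$, then $\mathcal F$ admits the rate $\exp(-(c\log n)^{1/\rho})$ for every $0<c<1/(3v)$.*

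The first two rates are strictly faster than those in Theorem 3.4 of [18], which have $5v$ in place of $3v$ and different logarithmic factors. The third assertion of that theorem is printed with the range $c<1/(5\cdot2^\rho)$, which does not involve $v$. We do not recover it in that form, because it is false when $v>5\cdot2^\rho$; see Section 5.3.

## 4. Proof of a more general result

### 4.1. General case

All the rates come from one bound.

**Proposition 4.1.** *Let $\mathcal F$ be countable and satisfy (F.1) with $M=1/2$, and (F.3). Fix $\lambda>1$, and let $u$ be as in Section 2.3. For $n\ge2$ and $4\sqrt{u/n}\le\delta\le1$, there is a coupling such that, with probability at least $1-12n^{-\lambda}$,*
$$\sup_f|\alpha_n(f)-B_n(f)|\le C\left(\frac{e^{3H(\delta)/2}\log^2n+\varphi_n\log n}{\sqrt n}+\omega\right),\qquad \omega=\int_0^\delta\sqrt{H(\varepsilon)+\log n}\,d\varepsilon.\tag{4}$$

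### 4.2. A coupling inequality

In this subsection, $|\cdot|$ is the Euclidean norm on $\mathbb R^N$, and $\|\cdot\|_p$ is the $L_p$ norm for a fixed $p\ge2$. We write $\xi$ for a standard normal variable and recall that $\|\xi\|_p\le\sqrt p$.

Let $Y$ be a centered random vector with $|Y|\le1$ and covariance $\Sigma$, possibly singular. Let $Z$ have law $\mathcal N(0,\Sigma)$. We first replace a single summand.

**Lemma 4.2.** *Let $k\ge0$, and let $W$ be independent of $Y$ and $Z$, with law $\mathcal N(0,\Gamma)$, where $\Gamma=16pI+k\Sigma$. Put $\delta=200pN/(k+1)$. Then, for every closed set $A$,*
$$\mathbb P(W+Y\in A)\le\mathbb P(W+Z\in A^\delta)+e^{-p}.$$

**Proof.** Write $\langle x,y\rangle=x^{\mathsf T}\Gamma^{-1}y$ and $|y|_\Gamma^2=\langle y,y\rangle$, so that $p|y|_\Gamma^2\le|y|^2/16$. Let $V$ stand for either $Y$ or $Z$. Since $\operatorname{tr}\Sigma\le1$, we have $\Gamma\ge(k+1)\Sigma$, and so
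$$\mathbb E|V|_\Gamma^2=\operatorname{tr}(\Gamma^{-1}\Sigma)\le\min\Big(1,\frac N{k+1}\Big).$$
The density of $W+y$ with respect to the law of $W$ is $L(x,y)=\exp(\langle x,y\rangle-|y|_\Gamma^2/2)$. Jensen's inequality gives $\mathbb EL(x,V)\ge e^{-1/2}>1/2$. Therefore
$$\mathbb E\psi(W+V)\ge\tfrac12\,\mathbb E\psi(W)\qquad\text{for all measurable }\psi\ge0.\tag{5}$$

*Step 1: the replacement error.* A bounded Lipschitz function $g$ is differentiable almost everywhere, and
$$\mathbb Eg(W+y)-\mathbb Eg(W)=\int_0^1\mathbb E\big[y\cdot\nabla g(W+sy)\big]ds=\mathbb E\Big[\nabla g(W)\cdot y\int_0^1L(W,sy)\,ds\Big].$$
Put $R(x,y)=L(x,y)-1-\langle x,y\rangle$. Integrate $y$ against the laws of $Y$ and $Z$, and subtract. The terms $\mathbb E[V(1+s\langle x,V\rangle)]=s\Sigma\Gamma^{-1}x$ cancel, which leaves
$$\mathbb Eg(W+Y)-\mathbb Eg(W+Z)=\mathbb E[\nabla g(W)\cdot J(W)],\qquad J(x)=\int_0^1\mathbb E\big[YR(x,sY)-ZR(x,sZ)\big]ds.\tag{6}$$

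*Step 2: the size of $J$.* With $t=|y|_\Gamma$, the variable $R(W,y)$ has the law of
$$e^{t\xi-t^2/2}-1-t\xi=\int_0^t(t-s)\big((\xi-s)^2-1\big)e^{s\xi-s^2/2}\,ds .$$
Here $\|(\xi-s)^2-1\|_{2p}\le1+8p+2s^2\le9pe^{s^2/2}$ and $\|e^{s\xi-s^2/2}\|_{2p}=e^{(2p-1)s^2/2}$. Hence
$$\|R(W,y)\|_p\le5pt^2e^{pt^2}\le5p\,|y|_\Gamma^2\,e^{|y|^2/16}.$$
By Minkowski's inequality,
$$\|J(W)\|_p\le5p\sum_{V=Y,Z}\mathbb E\big[|V|_\Gamma^2\,|V|\,e^{|V|^2/16}\big].$$
The expectation for $Y$ is at most $e^{1/16}\,\mathbb E|Y|_\Gamma^2$.

Both $|Z|^2$ and $|Z|_\Gamma^2$ are non-negative combinations of squares of independent standard normal variables, and $\mathbb E|Z|^2\le1$. So $\mathbb E|Z|_\Gamma^4\le3(\mathbb E|Z|_\Gamma^2)^2$ and, by convexity, $\mathbb Ee^{|Z|^2/4}\le\mathbb Ee^{\xi^2/4}=\sqrt2$. Using $|Z|\le2e^{|Z|^2/16}$ and the Cauchy–Schwarz inequality, the expectation for $Z$ is at most $2\sqrt3\,2^{1/4}\,\mathbb E|Z|_\Gamma^2$. Altogether,
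$$\|J(W)\|_p\le\frac{30pN}{k+1}\le\frac\delta{2e}.\tag{7}$$

*Step 3: the enlargement absorbs the error.* Take $g=(1-\operatorname{dist}(\cdot,A)/\delta)_+$ and $D=A^\delta\setminus A$. Outside $D$ the function $g$ is at its maximum or its minimum, so $|\nabla g|\le\mathbf 1_D/\delta$ almost everywhere. The functions $g-\mathbf 1_A$ and $\mathbf 1_{A^\delta}-g$ are non-negative and add up to $\mathbf 1_D$. Apply (5) to the first with $V=Y$ and to the second with $V=Z$. By (6) and (7),
$$\begin{aligned}\mathbb P(W+Y\in A)-\mathbb P(W+Z\in A^\delta)&\le\mathbb Eg(W+Y)-\mathbb Eg(W+Z)-\tfrac12\,\mathbb P(W\in D)\\&\le\mathbb E\Big(\frac{|J(W)|}\delta-\frac12\Big)_+\le\mathbb E\Big(\frac{2|J(W)|}\delta\Big)^p\le e^{-p}.\qquad\square\end{aligned}$$

**Lemma 4.3.** *Let $S$ be the sum of $n$ independent copies of $Y$. Then $S$ can be coupled with a vector $G$ of law $\mathcal N(0,n\Sigma)$ so that*
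$$\mathbb P\big(|S-G|>222\,pN\log(en)\big)\le(n+2)e^{-p}.$$

**Proof.** Take independent copies $Y_i$ of $Y$ and $Z_i$ of $Z$, and an independent $W_0$ with law $\mathcal N(0,16pI)$. Put
$$U_k=W_0+Z_1+\dots+Z_k+Y_{k+1}+\dots+Y_n,\qquad0\le k\le n.$$
For $k<n$, condition on $Y_{k+2},\dots,Y_n$ and apply Lemma 4.2 to a translate of the closed set $A$. This gives
$$\mathbb P(U_k\in A)\le\mathbb P\big(U_{k+1}\in A^{200pN/(k+1)}\big)+e^{-p}.$$
Iterating, we pass from $U_0$ to $U_n$ with total enlargement at most $200pN\log(en)$ and total error $ne^{-p}$.

Since $\|W_0\|_p\le4p\sqrt N$, we have $\mathbb P(|W_0|>11pN)\le e^{-p}$. Removing $W_0$ from both $U_0$ and $U_n$ thus costs a further enlargement $22pN$ and a further error $2e^{-p}$. Strassen's theorem concludes the proof. □

### 4.3. Proof of Proposition 4.1

Put $\delta_j=2^{-j}\delta$ for $j\ge0$. Choose $\delta_j$-nets $T_j$ for $d$ of least size, and maps $\pi_j:\mathcal F\to T_j$ with $d(f,\pi_jf)\le\delta_j$.

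*Coupling on $T_0$.* Let $N=|T_0|=e^{H(\delta)}$. Apply Lemma 4.3 to $Y_i=N^{-1/2}(f(X_i)-Pf)_{f\in T_0}$, with $p=(\lambda+2)\log n$.

Starting from the sample, draw $G$ from its conditional law given $S$ in that coupling. Then draw $B_n$ from the conditional law of $B$ given that its restriction to $T_0$ equals $\sqrt{N/n}\,G$. These conditional laws exist because $\mathbb R^N$ and $\mathbb R^{\mathcal F}$ are Polish spaces. The process $B_n$ is a version of $B$, and outside an event of probability $n^{-\lambda}$,
$$\max_{f\in T_0}|\alpha_n(f)-B_n(f)|\le CN^{3/2}n^{-1/2}\log^2n.\tag{8}$$

*Chaining.* There are at most $e^{2H(\delta_{j+1})}$ differences $h=\pi_{j+1}f-\pi_jf$ at level $j$, and each has $Ph^2\le(2\delta_j)^2$. We write $B_n(h)$ for the corresponding increment of $B_n$. Put $x_j=2H(\delta_{j+1})+j+\lambda\log n$. By (2) and a union bound, outside an event of probability $8n^{-\lambda}$, every such difference at every level satisfies
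$$|B_n(h)|\le2\delta_j\sqrt{2x_j},\qquad|\alpha_n(h)|\le2\delta_j\sqrt{2x_j}+x_j/\sqrt n.\tag{9}$$
Since $H$ is non-increasing and $\delta_j=4(\delta_{j+1}-\delta_{j+2})$, we have $\sum_j\delta_j\sqrt{x_j}\le C\omega$. Summing (9) over all levels gives
$$\sup_f|B_n(f)-B_n(\pi_0f)|\le C\omega.\tag{10}$$

For $\alpha_n$ we stop at the largest $m$ with $\delta_m\ge4\sqrt{u/n}$, so that $m\le C\log n$. With $\pi$ from Lemma 2.1, write
$$f-\pi_0f=(\pi_mf-\pi_0f)+(\pi f-\pi_mf)+(f-\pi f).$$
The set $T$ of that lemma is a $\delta_m$-net, so $H(\delta_m)\le u$. Hence $x_j\le Cu$ for $j<m$. We bound $|\alpha_n|$ on the three terms, uniformly in $f$.

* On the first term, (9) gives the bound $C\omega+Cu\,n^{-1/2}\log n$.
* The second term ranges over at most $e^{2u}$ functions, each of $L_2(P)$ norm at most $2\delta_m\le16\sqrt{u/n}$. Inequality (2) with $x=3u$ gives the bound $Cu/\sqrt n$, outside an event of probability $2e^{-u}\le2n^{-\lambda}$.
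* On the third term, (3) gives the bound $\sqrt n\,(P_n+P)|f-\pi f|\le31u/\sqrt n$, outside an event of probability $n^{-\lambda}$.

Adding these bounds to (8) and (10), and using $u\le C\varphi_n$, proves (4). □

## 5. Other proofs

Given $\lambda>0$, we use Proposition 4.1 with $\lambda+1$. It suffices to treat large $n$. For the finitely many other values, take $B_n$ independent of the sample and increase $\sigma$; this works because both processes are almost surely bounded. Each $\delta$ chosen below tends to $0$ and exceeds $4\sqrt{u/n}$ for large $n$.

### 5.1. Proof of Theorem 3.1

Suppose that $H(\varepsilon)\le K\varepsilon^{-r}$ on $(0,1]$, with $0<r<2$. Take $\delta=(6K/\log n)^{1/r}$, so that $e^{3H(\delta)/2}\le n^{1/4}$. The fraction in (4) is then $O(n^{-1/4}\log^2n+n^{\alpha-1/2}\log n)$, while
$$\omega\le\frac{\sqrt K\,\delta^{1-r/2}}{1-r/2}+\delta\sqrt{\log n}\le C(\log n)^{1/2-1/r}.$$
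This gives $\gamma=1/r-1/2$.

By Assertion 2.2(i) we may always take $r=2\alpha/(1-\alpha)$, which gives $\gamma=(1-2\alpha)/(2\alpha)$. Under (F.4) we may take $r=\alpha/(1-\alpha)$, which gives $\gamma=(2-3\alpha)/(2\alpha)$. □

### 5.2. Proof of Theorem 3.3

Under (F.6), the substitution $\varepsilon=s\delta$ gives $\int_0^\delta\sqrt{H(\varepsilon)}\,d\varepsilon\le C\delta\log^{\rho/2}(\theta/\delta)$ for small $\delta$. Each choice below has $\log^\rho(\theta/\delta)=O(\log n)$, so $\omega\le C\delta\sqrt{\log n}$.

(i) Take $\delta=(n^{-1}\log^3n)^{1/(2+3v)}$. Then $e^{3H(\delta)/2}\le C\delta^{-3v/2}$, and the fraction in (4) is also $O(\delta\sqrt{\log n})$.

(ii) Take $\delta=\theta n^{-1/2}\log n$. Then $H(\delta)\le v2^{-\rho}\log^\rho n$, and (4) gives the stated rate.

(iii) Choose $c<c'<1/(3v)$ and take $\delta=\theta\exp(-(c'\log n)^{1/\rho})$. Then $e^{3H(\delta)/2}\le n^{3vc'/2}$, so the fraction in (4) is bounded by a negative power of $n$. Finally, $\delta\sqrt{\log n}=O(\exp(-(c\log n)^{1/\rho}))$. □

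### 5.3. The constant in Theorem 3.3(iii)

This example is not used in the proofs above. It shows that $c$ must depend on $v$.

Let $P$ be Lebesgue measure on $[0,1)$, and let $w_0=1,w_1,w_2,\dots$ be the Walsh functions. For $\rho>1$ and $v>0$, put
$$\mathcal F=\{0\}\cup\{a_kw_k:k\ge1\},\qquad a_k=\exp\big(-(v^{-1}\log k)^{1/\rho}\big).$$
For $\varepsilon<1$, the entropy of $\mathcal F$ in the uniform norm is at most $v\log^\rho(1/\varepsilon)+\log2$. So the assumptions of Theorem 3.3(iii) hold with these $\rho$ and $v$.

Take any coupling, and let $m\in[20n,40n)$ be a power of $2$. Extend $\Delta=\alpha_n-B_n$ linearly to the span of $w_0,\dots,w_{m-1}$, with both processes vanishing on $w_0$. This span contains the indicators of the dyadic intervals $I_1,\dots,I_m$ of length $1/m$. By orthogonality,
$$\sum_{k<m}\Delta(w_k)^2=m\sum_{l\le m}\Delta(\mathbf 1_{I_l})^2 .$$

The variables $\sqrt m\,B_n(\mathbf 1_{I_l})$ are distributed as $m$ independent standard normal variables minus their average. With probability tending to $1$, at least $0.15m$ of them exceed $1$. At most $n\le0.05m$ intervals contain an observation, and $\alpha_n(\mathbf 1_{I_l})<0$ on the others. Hence $\sum_l\Delta(\mathbf 1_{I_l})^2\ge0.1$, and
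$$\sup_{f\in\mathcal F}|\alpha_n(f)-B_n(f)|\ge0.3\,a_{40n}$$
with probability tending to $1$. The rate $\exp(-(c\log n)^{1/\rho})$ therefore fails for every $c>1/v$.
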